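# A Short Proof of the Generalization Bound for Spectrum Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum control trains the output embedding of a language model under a prescribed decay of its singular values. Wang et al. (2020) support this method with a generalization bound, whose proof rests on symmetrization, a vector contraction inequality and a maximal inequality for Rademacher sums. In this paper, we prove the bound without any of these three tools. We cover a ball of embedding matrices by balls of half its radius, and obtain an inequality of the form $\kappa\le\kappa/2+\varepsilon$ for the expected generalization gap per unit radius. The only quoted result is McDiarmid's inequality, which also underlies the original proof. The argument covers both decay profiles and every bounded Lipschitz loss, and it gives explicit constants.

## 1 Introduction

A neural language model predicts the next word by multiplying a hidden state in $\mathbb R^d$ by an embedding matrix $\mathbf W\in\mathbb R^{N\times d}$ and applying a softmax. Wang et al. (2020) proposed to steer the singular values of $\mathbf W$ toward a polynomial or exponential profile. Their main theorem (Theorem 4.1 of that paper) bounds the expected loss of the learned matrix by its training loss plus a term that depends on the head and the tail of the spectrum.

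Most of the work in their proof lies in an imported lemma (Allen-Zhu et al., 2019, Corollary A.11), which bounds the generalization gap by a sum of $N$ Rademacher complexities. Behind this lemma stand concentration, symmetrization and vector contraction. Each of the $N$ complexities must then be estimated by a maximal inequality.

We show that concentration alone is enough. In the setting of the theorem $d\le N$, so the factor $N$ in the bound already pays for the square root of the number $Nd$ of parameters. It is therefore unnecessary to separate the loss from the linear map inside it. We treat the loss as a Lipschitz function of $\mathbf W$ in a suitable norm, and control the gap with one cover and one union bound.

## 2 Related Work

The contraction approach to multi-class bounds is developed by Maurer (2016). His inequality is proved from a Khintchine-type estimate, a comparison lemma for one random sign, and an induction over the sample. Section 4.2 of his paper treats Frobenius balls. Together with $d\le N$, it gives the shortest earlier route to the theorem that we know, and it even removes the factor $V$ below. However, it still needs symmetrization and contraction.

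A second approach counts parameters. Long & Sedghi (2020, Section 2.2) state a bound of order $\sqrt{p/n}$ for classes that are Lipschitz in $p$ parameters under any norm. They describe it as essentially known and obtain it from Rademacher complexity and Dudley's entropy integral. Our Lemma A.2 is an estimate of this known kind, and we prove it directly.

The devices in our proof also have precedents. Maurer et al. (2014, Lemma 2) use concentration to compare the expected supremum over a union with the expected suprema over its pieces. The same principle appears as "super-chaining" in van Handel (2016). The volume bound and the absorption of a remainder into the left-hand side are familiar from net arguments for operator norms (Vershynin, 2018, Chapter 4). Our recursion can be viewed as chaining collapsed to a single step. The split of the spectrum into a head and a tail follows Wang et al. (2020). Our contribution is to combine these devices into a short proof of their theorem that works directly with the generalization gap.

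## 3 Problem Setup

This section recalls the setting of Wang et al. (2020, Section 4).

**Notation:** We write $\|\mathbf W\|_F$ for the Frobenius norm and $\|\mathbf W\|_1$ for the largest $\ell_1$-norm of a column. A matrix norm without a subscript means
$$
\|\mathbf W\|=\max_{\|\mathbf h\|_\infty\le1}\|\mathbf W\mathbf h\|_2 .
$$
Logarithms are natural.

### 3.1 Embeddings with Decaying Spectrum

An embedding matrix is written as $\mathbf W=\mathbf U\boldsymbol\Sigma\mathbf V^\top$. Here $\mathbf U\in\mathbb R^{N\times d}$ and $\mathbf V\in\mathbb R^{d\times d}$ have orthonormal columns, and $\boldsymbol\Sigma$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_d\ge0$. The condition on $\mathbf U$ forces $d\le N$.

Polynomial decay means $\sigma_j\le c_1j^{-\gamma}$, and exponential decay means $\sigma_j\le c_1\exp(-c_2j^\gamma)$, where $c_1,c_2>0$ are universal constants. Since $e^{-x}\le1/x$ for $x>0$, both imply
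$$
\sigma_j\le c\,j^{-\gamma},\qquad j=1,\dots,d, \tag{3.1}
$$
with $c=c_1$ and $c=c_1/c_2$, respectively. Throughout, the feasible set $\mathcal P$ is any fixed nonempty set of matrices that satisfy (3.1) and $\|\mathbf V\|_1\le V$.

For $\gamma>1/2$ and an integer $m\in[2,d]$, define the head and tail terms
$$
s_m(\mathbf W)=\Big(\sum_{j=1}^{m-1}\sigma_j^2\Big)^{1/2},\qquad s_m=\sup_{\mathbf W\in\mathcal P}s_m(\mathbf W),\qquad \tau_m=\sqrt{\frac{m^{1-2\gamma}}{2\gamma-1}} .
$$
The original statement does not specify which matrix supplies the $\sigma_j$. Its proof moves them outside a supremum over the feasible set, so the head term must be a bound valid on that whole set. The smallest such bound is $s_m$.

### 3.2 Training Loss and Expected Loss

The sample $S=\{(\mathbf h_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$, and
$$
L_S(\mathbf W)=\frac1n\sum_{i=1}^n\ell(\mathbf W\mathbf h_i,y_i),\qquad L_{\mathcal D}(\mathbf W)=\mathbb E\,\ell(\mathbf W\mathbf h,y).
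$$
Let $\widehat{\mathbf W}$ minimize $L_S$ over $\mathcal P$. For positive constants $H,B,G$, we assume that hidden states satisfy $\|\mathbf h\|_\infty\le H$, that $|\ell(\mathbf W\mathbf h,y)|\le B$ for $\mathbf W\in\mathcal P$, and that $\ell(\cdot,y)$ is $G$-Lipschitz in the Euclidean norm. No other property of the cross-entropy loss is used.

## 4 Proposed Method

### 4.1 Halving the Radius

Let $\kappa$ be the largest ratio, over all balls of $\mathcal P$ in the norm $\|\cdot\|$, of the expected worst gap on the ball to its radius $r$. A ball is covered by $5^{Nd}$ balls of radius $r/2$, and each of these has expected worst gap at most $\kappa r/2$. After we subtract the gap at the center of the large ball, which has mean zero, all these worst gaps fluctuate on the scale $GHr/\sqrt n$. Taking their maximum thus costs only $O(GHr\sqrt{Nd/n})$. The radius cancels, and the resulting inequality can be solved for $\kappa$.

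### 4.2 Theoretical Analysis

This argument yields the theorem of Wang et al. (2020). The complete proof is in Appendix A.

**Theorem 4.1.** In the setting of Section 3, let $\gamma>1/2$, $m\in\{2,\dots,d\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$
L_{\mathcal D}(\widehat{\mathbf W})\le\min_{\mathbf W\in\mathcal P}L_S(\mathbf W)+\frac{C_1AN(s_m+\tau_m)+C_2B\sqrt{\log(1/\delta)}}{\sqrt n}, \tag{4.1}
$$
where $A=GVH\sqrt{\log d}$, $C_1=20\max\{\sqrt2,c\}$ and $C_2=\sqrt2$.

**Remark 4.2.** As in the original proof, $C_1$ depends only on the universal constants of the decay profile. Our proof bounds the gap uniformly over $\mathcal P$, with $\sqrt{Nd}$ in place of $N\sqrt{\log d}$. The relation $d\le N$ is used only to pass from the first expression to the second. Appendix B treats two other readings of the statement, and is not needed for Theorem 4.1.

**Remark 4.3.** Table 1 compares the available routes to (4.1). All of them use bounded differences and elementary estimates on the size of $\mathbf W$. The table lists what each needs in addition.

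Table 1: Further ingredients in proofs of Theorem 4.1.

| Route | Further ingredients |
|---|---|
| Wang et al. (2020) | symmetrization, vector contraction, maximal inequality for Rademacher sums |
| Via Maurer (2016) | symmetrization, vector contraction, second moment of a Rademacher matrix sum |
| Via Long & Sedghi (2020) | symmetrization, volume bound, Dudley's entropy integral |
| This paper | volume bound, union bound |

## 5 Conclusions and Future Work

The generalization bound for spectrum control follows from McDiarmid's inequality and a single halving of the radius. Like the original proof, ours uses the decay of the spectrum only through the Frobenius norm. A cover adapted to the decay might replace $d$ by an effective rank, and we leave this question open.

## References

Z. Allen-Zhu, Y. Li, and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. In *NeurIPS*, 2019.

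P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. In *ICLR*, 2020. arXiv:1905.12600.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

A. Maurer, M. Pontil, and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *COLT*, 2014. arXiv:1402.1864.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

R. van Handel. *Probability in High Dimension*. APC 550 lecture notes, Princeton University, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Wang, J. Huang, K. Huang, Z. Hu, G. Wang, and Q. Gu. Improving neural language generation with spectrum control. In *ICLR*, 2020.

# Appendix

## A Proof of Theorem 4.1

**Preliminaries.** We quote one result.

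**Lemma A.1** (McDiarmid, 1989). Let $Z$ be a function of $n$ independent examples that changes by at most $2b/n$ when one example is replaced. For every $t>0$, each of the events $Z-\mathbb EZ>b\sqrt{2t/n}$ and $\mathbb EZ-Z>b\sqrt{2t/n}$ has probability at most $e^{-t}$.

For an example $z=(\mathbf h,y)$, put $f_{\mathbf W}(z)=\ell(\mathbf W\mathbf h,y)$. The assumptions give, for all $\mathbf W,\mathbf M\in\mathcal P$,
$$
|f_{\mathbf W}(z)|\le B,\qquad |f_{\mathbf W}(z)-f_{\mathbf M}(z)|\le GH\|\mathbf W-\mathbf M\|. \tag{A.1}
$$
The gap $\Delta(\mathbf W)=L_{\mathcal D}(\mathbf W)-L_S(\mathbf W)$ has mean zero for each fixed $\mathbf W$. It is continuous in $\mathbf W$, so all suprema below are measurable. Write $p=Nd$ and $\mathcal B(\mathbf M,r)=\{\mathbf W\in\mathcal P:\|\mathbf W-\mathbf M\|\le r\}$.

**Lemma A.2.** We have
$$
\kappa:=\sup_{\mathbf M\in\mathcal P,\ r>0}\ \frac1r\,\mathbb E\sup_{\mathbf W\in\mathcal B(\mathbf M,r)}\Delta(\mathbf W)\ \le\ 8GH\sqrt{p/n}.
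$$

*Proof.* By (A.1), $\Delta(\mathbf W)\le\Delta(\mathbf M)+2GHr$ on $\mathcal B(\mathbf M,r)$. Hence $\kappa\le2GH$ is finite.

Fix a ball $T=\mathcal B(\mathbf M,r)$. Suppose that $\mathbf M_1,\dots,\mathbf M_K\in T$ have pairwise distances greater than $r/2$. The balls of radius $r/4$ around them in $\mathbb R^{N\times d}$ are disjoint and lie in a ball of radius $5r/4$, so comparing volumes gives $K\le5^p$. Take such a family with $K$ maximal. Then the sets $T_k=T\cap\mathcal B(\mathbf M_k,r/2)$ cover $T$. Define
$$
Z_k=\sup_{\mathbf W\in T_k}\big[\Delta(\mathbf W)-\Delta(\mathbf M)\big],\qquad Z=\max_{k\le K}Z_k .
$$
Since $\mathbb E\Delta(\mathbf M)=0$, we have $\mathbb EZ=\mathbb E\sup_T\Delta$ and $\mathbb EZ_k\le\kappa r/2$.

For $\mathbf W\in T$, (A.1) gives $|f_{\mathbf W}-f_{\mathbf M}|\le GHr$. Replacing one example therefore changes each of $Z,Z_1,\dots,Z_K$ by at most $2GHr/n$. Set $u=2GHr\sqrt{p/n}$. By Lemma A.1 with $b=GHr$ and $t=2p$, each of the $K+1$ inequalities
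$$
\mathbb EZ\le Z+u,\qquad Z_k\le\mathbb EZ_k+u\quad(k=1,\dots,K)
$$
fails with probability at most $e^{-2p}$. Since $K+1\le6^p<e^{2p}$, some sample satisfies all of them. For that sample,
$$
\mathbb EZ\le\max_kZ_k+u\le\kappa r/2+2u .
$$
Divide by $r$ and take the supremum over all balls. This gives $\kappa\le\kappa/2+4GH\sqrt{p/n}$, and the claim follows because $\kappa$ is finite. $\square$

*Proof of Theorem 4.1.* Let $\mathbf W\in\mathcal P$ and $\|\mathbf h\|_\infty\le1$. Every coordinate of $\mathbf V^\top\mathbf h$ has absolute value at most $V$, so $\|\mathbf W\mathbf h\|_2=\|\boldsymbol\Sigma\mathbf V^\top\mathbf h\|_2\le V\|\mathbf W\|_F$. Thus, if $R>0$ bounds the Frobenius norm on $\mathcal P$, then $\mathcal P=\mathcal B(\mathbf M,2VR)$ for any $\mathbf M\in\mathcal P$.

Lemma A.2 now bounds the mean of $\sup_{\mathcal P}\Delta$, and Lemma A.1 applies to this supremum with $b=B$. Hence, with probability at least $1-\delta$,
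$$
\sup_{\mathbf W\in\mathcal P}\Delta(\mathbf W)\le\frac{16GVH\sqrt{Nd}\,R+B\sqrt{2\log(1/\delta)}}{\sqrt n}. \tag{A.2}
$$

It remains to choose $R$. Since $m\ge2$, we have $\sigma_m\le\sigma_1\le s_m(\mathbf W)$. With $c_0=\max\{\sqrt2,c\}$, (3.1) gives
$$
\|\mathbf W\|_F^2\le2s_m(\mathbf W)^2+c^2\int_m^\infty x^{-2\gamma}\,dx\le c_0^2\big(s_m(\mathbf W)+\tau_m\big)^2. \tag{A.3}
$$
So we may take $R=c_0(s_m+\tau_m)$. Finally, $2\le d\le N$ implies $16\sqrt{Nd}\le16N\le20N\sqrt{\log d}$. Applying (A.2) to $\widehat{\mathbf W}$ proves (4.1). $\square$

## B Other Readings of the Statement

**Singular values of the learned matrix.** One may prefer a bound in terms of the random quantity $s_m(\widehat{\mathbf W})$. The original proof does not provide this, but it follows from (A.2) by the usual union bound over norm levels.

**Corollary B.1.** For $\delta\le1/2$, Theorem 4.1 holds with $s_m(\widehat{\mathbf W})$ in place of $s_m$, with $C_1=60c_0$ and $C_2=4\sqrt2$.

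*Proof.* Put $D=16GVH\sqrt{Nd}$ and $q=\sqrt{2\log(1/\delta)}\ge1$. For each integer $k\ge1$, apply (A.2) with failure probability $2^{-k}\delta$ to the set $\{\mathbf W\in\mathcal P:D\|\mathbf W\|_F\le kB\}$, if it is nonempty. With probability at least $1-\delta$, all these bounds hold. The least $k$ whose set contains $\widehat{\mathbf W}$ satisfies $kB\le D\|\widehat{\mathbf W}\|_F+B$. Therefore
$$
\sqrt n\,\Delta(\widehat{\mathbf W})\le kB+B\sqrt{2k\log2}+Bq\le3kB+Bq\le3D\|\widehat{\mathbf W}\|_F+4Bq .
$$
Now use (A.3) and $D\le20AN$. $\square$

**Hidden states bounded only on the sample.** Suppose that $\|\mathbf h_i\|_\infty\le H$ is known only for the observed examples, with the assumptions on $\ell$ unchanged. Redefine $f_{\mathbf W}(\mathbf h,y)=B$ whenever $\|\mathbf h\|_\infty>H$. Then (A.1) holds for every example, and Appendix A uses nothing else about the loss. The change cannot decrease the expected loss, and it preserves the training loss of every sample with $\max_i\|\mathbf h_i\|_\infty\le H$. Hence the probability that the sample obeys this bound and violates (4.1) is at most $\delta$.
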